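# A Short Proof Of The Bias Expansion For Z-Estimators In Fixed And Growing Dimension

Claude

*Autonomous unpublished manuscript*

**Abstract:** We give a short proof of Peng's theorem on the first-order bias of Z-estimators in general estimating equations. Under his smoothness, moment and nonsingularity conditions, the remainder is $O(p^{9/2}\vartheta_n^{-3/2})$, where $p$ is the dimension and $\vartheta_n$ plays the role of the sample size. The proof consists of one pointwise inequality and two moment bounds, and does not need the restriction $p=o(\vartheta_n^{4/13})$. The original proof uses a variance bound on the second derivative that is missing from the printed hypotheses. We obtain the theorem with this bound, show that it can fail without it, and identify the term that must then be included.

**AMS 2000 subject classifications:** Primary 62F10; 62F12.

**Keywords and phrases:** Bias; General estimating equations; Growing dimension; Z-estimator.

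## 1. Introduction

Let $\mathbf z_{n1},\dots,\mathbf z_{nn}$ be independent observations and let $\mathbb B\subset\mathbb R^p$ be convex, where $p$ may depend on $n$. Suppose that the smooth $\mathbb R^p$-valued functions $\boldsymbol\psi_{ni}(\boldsymbol\beta)=\boldsymbol\psi_{ni}(\mathbf z_{ni};\boldsymbol\beta)$ have mean zero at the true parameter $\boldsymbol\beta_0\in\mathbb B$. A Z-estimator $\hat{\boldsymbol\beta}$ is a measurably chosen root in $\mathbb B$ of the general estimating equations (GEE)

$$\boldsymbol\Psi_n(\boldsymbol\beta)=\sum_{i=1}^n\boldsymbol\psi_{ni}(\boldsymbol\beta)=0. \tag{1.1}$$

A root need not exist, so a convention is required before one can speak of its bias. We use that of Peng [7]. For $\mathbf B=(\boldsymbol\beta^{(1)},\dots,\boldsymbol\beta^{(p)})\in\mathbb B^p$, the *generalized gradient* $\dot{\boldsymbol\Psi}_n(\mathbf B)$ is the matrix whose $k$-th row is the gradient of the $k$-th component $\Psi_{n,k}$ at $\boldsymbol\beta^{(k)}$. When $\hat{\boldsymbol\beta}$ is a root, the mean value theorem, applied to each component, gives a $\mathbf B$ with

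$$0=\boldsymbol\Psi_n(\boldsymbol\beta_0)+\dot{\boldsymbol\Psi}_n(\mathbf B)(\hat{\boldsymbol\beta}-\boldsymbol\beta_0). \tag{1.2}$$

Let $A_{n,0}$ be the exceptional event that no root is obtained, or that (1.2) holds with some singular $\dot{\boldsymbol\Psi}_n(\mathbf B)$. On $A_{n,0}$, the estimator is set equal to a nonrandom default value $\mathbf a$. Write $\mathrm{Bias}(\hat{\boldsymbol\beta})=\mathbb E(\hat{\boldsymbol\beta})-\boldsymbol\beta_0$.

The classical route to a bias formula is to expand (1.1) and substitute the linear approximation of $\hat{\boldsymbol\beta}$ into the higher order terms. Expansions of this kind appear in Nagar (1959)[5], Cox and Snell (1968)[2], Rilstone, *et al.* (1996)[8], Newey and Smith (2004)[6], and Kosmidis and Lunardon (2020)[3]. Lin, *et al.* (2024)[4] gave an expansion in growing dimension that holds with high probability.

To expand the expectation itself, one must also integrate the remainder. Zhang, *et al.* (2013)[10] did this for convex empirical risk minimization with i.i.d. data on a compact set. Peng [7, Theorem 2.1] treated GEE in growing dimension. His argument occupies the fifty numbered displays (6.7)–(6.56), including a preliminary proposition. It produces four remainders, splits each along the exceptional event, and subdivides and estimates the pieces separately.

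In this article, we replace that calculation by a single inequality (Lemma 5.1),

$$\|\text{remainder}\|\le 3w^2m.$$

Here $m$ measures the size of the estimation error, and $w$ measures how far the equation is from its linearization. The indicator of $A_{n,0}$ is included in $w$. If $w\ge1$, the bound follows from the triangle inequality. If $w<1$, it follows from one Taylor expansion. It therefore holds on the whole sample space, and it remains only to bound one moment of $m$ and one of $w$.

Several ingredients are borrowed. The substitution is the classical one. Bounding the estimation error through (1.2), and hence the proof of part (i) of the theorem, is taken from [7]; see Chan and Ing (2011)[1] for an earlier use of uniform inverse moments. Disposing of large values of a small parameter by a trivial bound is familiar from proofs of Berry–Esseen inequalities. The closest relatives of Lemma 5.1 that we know are the perturbation bounds of Spokoiny (2024)[9], which concern convex criteria with a linear stochastic part under a smallness condition.

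One correction to the statement in [7] is necessary. The last display of the proof there uses a variance bound on the second derivative, called (B7) below, which does not follow from the listed assumptions. Without it the statement is false. We prove an expansion that does not assume (B7) and has one more explicit term. Under (B7), that term is absorbed by the remainder and Peng's formula results.

Section 2 states the results. Section 3 gives an example showing that the rate is attained and that (B7) cannot simply be dropped. The assumptions are listed in Section 4, and the proofs are in Section 5.

## 2. The Bias Formulas

In this section, we state the expansion, with the assumptions deferred to Section 4.

Dots denote derivatives, and an omitted argument means $\boldsymbol\beta_0$. Vectors carry the Euclidean norm $\|\cdot\|$, to which $O$ and $o$ refer. For a linear or multilinear map, $\|\mathbf M\|_o$ is the supremum of $\|\mathbf M[\mathbf u_1,\dots,\mathbf u_k]\|$ over unit vectors. For a random variable, vector or map $\mathbf X$, let $|\mathbf X|_\nu$ be the $L^\nu$ norm of its norm, and let $\bar{\mathbf X}=\mathbf X-\mathbb E(\mathbf X)$. Put

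$$\mathbf J_n=\mathbb E(\boldsymbol\Psi_n\boldsymbol\Psi_n^\top),\qquad \mathbf H_n=\mathbb E(\dot{\boldsymbol\Psi}_n),\qquad \mathbf G_{n,k}=\mathbb E(\ddot\Psi_{n,k}),$$

and assume that $\mathbf H_n$ is invertible. Let $\vartheta_n\ge1$ be a sequence of numbers, the standard choice being $\vartheta_n=n$. The *first-order bias* is

$$\mathbf b_n=\mathbf H_n^{-1}\big(\mathbb E(\dot{\boldsymbol\Psi}_n\mathbf H_n^{-1}\boldsymbol\Psi_n)-\tfrac12\mathbf q_n\big),\qquad q_{n,k}=\mathrm{Tr}(\mathbf H_n^{-\top}\mathbf G_{n,k}\mathbf H_n^{-1}\mathbf J_n). \tag{2.1}$$

Normalize the equations by $\mathbf F(\boldsymbol\beta)=\mathbf H_n^{-1}\boldsymbol\Psi_n(\boldsymbol\beta)$, and set

$$\boldsymbol\ell=-\mathbf F(\boldsymbol\beta_0),\qquad \mathbf D=\dot{\mathbf F}(\boldsymbol\beta_0)-\mathbf I,\qquad \mathbf T=\ddot{\mathbf F}(\boldsymbol\beta_0),\qquad \mathbf c_n=\tfrac12\mathbb E\big(\bar{\mathbf T}[\boldsymbol\ell,\boldsymbol\ell]\big). \tag{2.2}$$

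**Theorem 2.1.** *(i) (Unbiasedness) Assume (B0)(a), (B2)(a) and (B5). Then*

$$\mathrm{Bias}(\hat{\boldsymbol\beta})=\mathbb P(A_{n,0})(\mathbf a-\boldsymbol\beta_0)+o(1).$$

*In particular, $\mathrm{Bias}(\hat{\boldsymbol\beta})=o(1)$ if $\mathbf a-\boldsymbol\beta_0$ is bounded.*

*(ii) (Bias) Assume (B0)(c), (B2), (B3), (B6) and $\|\mathbf a-\boldsymbol\beta_0\|=O(p^{1/2})$. Then*

$$\mathrm{Bias}(\hat{\boldsymbol\beta})=\mathbf b_n-\mathbf c_n+O(p^{9/2}\vartheta_n^{-3/2}). \tag{2.3}$$

*If (B7) also holds, then $\mathbf c_n=O(p^{5/2}\vartheta_n^{-3/2})$, and therefore*

$$\mathrm{Bias}(\hat{\boldsymbol\beta})=\mathbf b_n+O(p^{9/2}\vartheta_n^{-3/2}). \tag{2.4}$$

**Remark 2.1.** Formula (2.4) is the conclusion of [7, Theorem 2.1(ii)], obtained here without the condition $p=o(\vartheta_n^{4/13})$. The bounds on the default value are those used in [7]. It is treated as bounded in the proof of (i) there, and as $O(p^{1/2})$ from display (6.24) onward in the estimates for (ii). Both bounds are automatic when $p$, $\mathbf a$ and $\boldsymbol\beta_0$ are fixed.

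**Remark 2.2.** Under the assumptions for (2.3), formula (2.4) holds *if and only if* $\mathbf c_n=O(p^{9/2}\vartheta_n^{-3/2})$. Thus (2.3) covers every case in which Peng's formula is valid under his hypotheses, whether or not (B7) holds.

Smaller derivatives give a faster rate by the same proof.

**Theorem 2.2.** *Assume all the conditions of Theorem 2.1(ii), including (B7). If $|\mathbf T|_8=O(p^{1/2})$ and the envelope in (B3) satisfies $|\xi_n|_4=O(p)$, then*

$$\mathrm{Bias}(\hat{\boldsymbol\beta})=\mathbf b_n+O(p^{5/2}\vartheta_n^{-3/2}).$$

This is a counterpart of [7, Theorem 2.2], which is stated under blockwise envelope conditions and has the further remainder term $p^{7/2}\vartheta_n^{-2}$.

## 3. Biases in a Quadratic Equation

In this section, we solve an example explicitly. The proofs in Section 5 do not depend on it.

Let the first observation be a variable $Z$ equal to $2$ or $-1$ with probabilities $1/3$ and $2/3$. Then $\mathbb E(Z)=0$ and $\mathbb E(Z^2)=\mathbb E(Z^3)=2$. Let $U$ be either $1$ or $Z$. Take $p=o(n^{1/4})$, $\lambda=p^{3/2}$ and $\epsilon=(p/n)^{1/2}$, so that $\lambda\epsilon\to0$. On $\mathbb B=\{\boldsymbol\beta:|\beta_1|<1/(8\lambda)\}$, define

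$$\mathbf F(\boldsymbol\beta)=\boldsymbol\beta+(\lambda U\beta_1^2-\epsilon Z)\mathbf e_1,$$

where $\mathbf e_1$ is the first coordinate vector. Set $\boldsymbol\psi_{n1}=n\mathbf F-(n-1)\mathbb E(\mathbf F)$ and $\boldsymbol\psi_{ni}=\mathbb E(\mathbf F)$ for $i\ge2$, as functions of $\boldsymbol\beta$. Each has a mean whose only zero in $\mathbb B$ is $\boldsymbol\beta_0=0$. Moreover, $\boldsymbol\Psi_n=n\mathbf F$ and $\mathbf H_n=n\mathbf I$. Take $\vartheta_n=n$ and $\mathbf a=0$.

**Verification of the assumptions.** Every generalized gradient of $\mathbf F$ is diagonal with diagonal entries at least $1/2$, so $S_n\le2$ in (B1). Also $\mathbf D=0$ and $\|\boldsymbol\ell\|\le2\epsilon$, and the constants $\eta_n=4\lambda$ and $\xi_n=0$ serve in (B2) and (B3). For large $n$, there is exactly one root in $\mathbb B$. Its only nonzero coordinate is

$$\hat\beta_1=\frac{\sqrt{1+4\lambda\epsilon UZ}-1}{2\lambda U}=\epsilon Z-\lambda\epsilon^2UZ^2+2\lambda^2\epsilon^3U^2Z^3+O(\lambda^3\epsilon^4), \tag{3.1}$$

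with a nonrandom constant in the remainder. Hence $A_{n,0}$ is empty, and all the assumptions other than (B7) hold. Formula (2.1) gives $\mathbf b_n=-2\lambda\epsilon^2\mathbb E(U)\mathbf e_1$.

**The rate is attained.** Let $U=1$. Then $\bar{\mathbf T}=0$, so (B7) holds, and (3.1) gives

$$\mathrm{Bias}(\hat{\boldsymbol\beta})-\mathbf b_n=(4+o(1))\,p^{9/2}n^{-3/2}\,\mathbf e_1.$$

**(B7) cannot be dropped.** Let $U=Z$ and $p=1$. Then $\mathbf b_n=0$, whereas (3.1) gives $\mathrm{Bias}(\hat\beta)=-2/n+O(n^{-3/2})$. Thus (2.4) fails, although the hypotheses listed in [7, Theorem 2.1(ii)] are met. Here $\mathbf c_n=2/n$, in agreement with (2.3).

## 4. Assumptions

In this section, we list the conditions. We keep the labels of [7], omit those not used in its Theorem 2.1, and insert the exponents prescribed in that theorem.

**(B0)** (a) $\mathbb P(A_{n,0})=o(1)$; (c) $\mathbb P(A_{n,0})=O(\vartheta_n^{-2})$.

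**(B1)** For a given $\nu$, $|S_n|_\nu=O(1)$, where (with $\sup\emptyset=0$)

$$S_n=\sup\big\{\|\dot{\mathbf F}(\mathbf B)^{-1}\|_o:\ \mathbf B\in\mathbb B^p,\ \dot{\mathbf F}(\mathbf B)\text{ is nonsingular}\big\}.$$

**(B2)** (a) The $\boldsymbol\psi_{ni}$ are of class $C^2$ on $\mathbb B$. (b) $\|\ddot{\mathbf F}(\boldsymbol\beta)\|_o\le\eta_n$ on $\mathbb B$, for random variables with $\mathbb E(\eta_n)=O(p^{3/2})$.

**(B3)** The $\boldsymbol\psi_{ni}$ are of class $C^3$, and $\|\dddot{\mathbf F}(\boldsymbol\beta)\|_o\le\xi_n$ on $\mathbb B$, for random variables with $|\xi_n|_4=O(p^2)$.

**(B5)** For some conjugate exponents $\nu,\nu'\in[1,\infty]$, (B1) holds with $\nu$, and $|\boldsymbol\ell|_{\nu'}=o(1)$.

**(B6)** (B1) holds with $\nu=16$, and

$$|\boldsymbol\ell|_8=O(p^{1/2}\vartheta_n^{-1/2}),\qquad |\mathbf D|_4=O(p\,\vartheta_n^{-1/2}),\qquad |\bar\eta_n|_8=O(p^{3/2}\vartheta_n^{-1/2}).$$

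The next condition is used in [7] to obtain (6.39)–(6.40), but is not listed there.

**(B7)** $|\bar{\mathbf T}|_2=O(p^{3/2}\vartheta_n^{-1/2})$.

Condition (B7) is mild. Suppose that $\vartheta_n=n$, that $\|\mathbf H_n^{-1}\|_o=O(1/n)$, and that the entries of the $\ddot{\boldsymbol\psi}_{ni}$ have uniformly bounded variances. By independence, each of the $p^3$ entries of $\ddot{\boldsymbol\Psi}_n$ has variance $O(n)$, and (B7) follows. An in-probability version is part of Assumption A3 of [3].

**Remark 4.1.** We read (B1) and (B6) as they are used in [7]. The supremum in (B1) runs over generalized gradients, as explained after the assumptions there. The gradient in (B6) is centered, as it must be since $\mathbb E(\dot{\mathbf F})=\mathbf I$.

In [7], a $k$-th derivative $\mathbf M$ is measured by the spectral norm of its stacked $p^k\times p$ matrix $\mathbf M^{\rm st}$. This norm dominates ours, because

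$$\mathbf M[\mathbf u_1,\dots,\mathbf u_k]=(\mathbf I\otimes\mathbf u_1^\top\otimes\cdots\otimes\mathbf u_{k-1}^\top)\,\mathbf M^{\rm st}\mathbf u_k.$$

Applying $\mathbf H_n^{-1}$ within the blocks, rather than across them, changes the stacked norm by at most a factor equal to the condition number of $\mathbf H_n$. That number is assumed bounded in [7, Theorem 2.1(ii)]. Hence the hypotheses there imply (B2), (B3) and (B6) as written here.

## 5. Proofs

In this section, we prove the pointwise inequality and then integrate it.

### 5.1. Notation and the pointwise inequality

Recall (2.2), and put

$$\mathbf d=\hat{\boldsymbol\beta}-\boldsymbol\beta_0,\qquad \mathbf Q(\mathbf x)=\mathbf D\mathbf x+\tfrac12\mathbf T[\mathbf x,\mathbf x],$$

$$m=\max(\|\mathbf d\|,\|\boldsymbol\ell\|),\qquad w=\|\mathbf D\|_o+\big(\|\mathbf T\|_o+\xi_n^{1/2}\big)m+\mathbf 1[A_{n,0}].$$

**Lemma 5.1.** *If $\mathbf F$ is of class $C^3$ and $\|\dddot{\mathbf F}(\boldsymbol\beta)\|_o\le\xi_n$ on $\mathbb B$, then on the whole sample space*

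$$\|\mathbf d-\boldsymbol\ell+\mathbf Q(\boldsymbol\ell)\|\le3w^2m. \tag{5.1}$$

PROOF. Since $\mathbf T$ is symmetric,

$$\mathbf Q(\mathbf x)-\mathbf Q(\mathbf y)=\mathbf D(\mathbf x-\mathbf y)+\tfrac12\mathbf T[\mathbf x+\mathbf y,\mathbf x-\mathbf y].$$

So $\mathbf Q$ is $w$-Lipschitz on the ball $\|\mathbf x\|\le m$, which contains $\mathbf d$ and $\boldsymbol\ell$. As $\mathbf Q(0)=0$, we also have $\|\mathbf Q(\mathbf x)\|\le wm$ on this ball.

If $w\ge1$, the left side of (5.1) is at most $2m+wm\le3w^2m$.

If $w<1$, then $A_{n,0}$ does not occur, so $\mathbf F(\hat{\boldsymbol\beta})=0$. Taylor's formula at $\boldsymbol\beta_0$ gives

$$\boldsymbol\ell-\mathbf d=\mathbf Q(\mathbf d)+\mathbf R,\qquad \|\mathbf R\|\le\tfrac16\xi_n\|\mathbf d\|^3\le w^2m.$$

Hence $\|\boldsymbol\ell-\mathbf d\|\le wm+w^2m\le2wm$, and

$$\|\mathbf d-\boldsymbol\ell+\mathbf Q(\boldsymbol\ell)\|=\|\mathbf Q(\boldsymbol\ell)-\mathbf Q(\mathbf d)-\mathbf R\|\le w\cdot2wm+w^2m.\qquad\square$$

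### 5.2. Proof of Theorems 2.1 and 2.2

PROOF (of Theorem 2.1). Outside $A_{n,0}$, equation (1.2) reads $\boldsymbol\ell=\dot{\mathbf F}(\mathbf B)\mathbf d$ with a nonsingular matrix. Thus

$$\|\mathbf d\|\le S_n\|\boldsymbol\ell\|\ \text{ on }A_{n,0}^c,\qquad \mathbf d=\mathbf a-\boldsymbol\beta_0\ \text{ on }A_{n,0}. \tag{5.2}$$

Part (i) follows, because $\mathbb E(S_n\|\boldsymbol\ell\|)\le|S_n|_\nu|\boldsymbol\ell|_{\nu'}=o(1)$ by (B5).

For part (ii), let $\epsilon=(p/\vartheta_n)^{1/2}$. By (5.2), Hölder's inequality, (B6) and (B0)(c),

$$|m|_4\le(1+|S_n|_8)\,|\boldsymbol\ell|_8+\|\mathbf a-\boldsymbol\beta_0\|\,\mathbb P(A_{n,0})^{1/4}=O(\epsilon). \tag{5.3}$$

By (B2) and (B6), $|\mathbf T|_8\le\mathbb E(\eta_n)+|\bar\eta_n|_8=O(p^{3/2})$. Using (B3) and $3/8=1/8+1/4$, we get

$$|w|_{8/3}\le|\mathbf D|_4+\big(|\mathbf T|_8+|\xi_n|_4^{1/2}\big)|m|_4+\mathbb P(A_{n,0})^{3/8}=O(p^{3/2}\epsilon). \tag{5.4}$$

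Lemma 5.1 and Hölder's inequality with exponents $4/3$ and $4$ now yield

$$\mathbb E\|\mathbf d-\boldsymbol\ell+\mathbf Q(\boldsymbol\ell)\|\le3\,|w|_{8/3}^2\,|m|_4=O(p^3\epsilon^3)=O(p^{9/2}\vartheta_n^{-3/2}). \tag{5.5}$$

It remains to compute the mean of $\boldsymbol\ell-\mathbf Q(\boldsymbol\ell)$, whose terms are integrable by the moment bounds above. Since $\boldsymbol\ell=-\mathbf H_n^{-1}\boldsymbol\Psi_n$ has mean zero,

$$\mathbb E(\mathbf D\boldsymbol\ell)=-\mathbf H_n^{-1}\mathbb E(\dot{\boldsymbol\Psi}_n\mathbf H_n^{-1}\boldsymbol\Psi_n).$$

Writing $\mathbf T=\mathbb E(\mathbf T)+\bar{\mathbf T}$ and noting that $\mathbb E(\boldsymbol\ell^\top\mathbf G_{n,k}\boldsymbol\ell)=q_{n,k}$, we obtain

$$\mathbb E\big(\mathbf T[\boldsymbol\ell,\boldsymbol\ell]\big)=\mathbf H_n^{-1}\mathbf q_n+2\mathbf c_n.$$

So $\mathbb E(\boldsymbol\ell-\mathbf Q(\boldsymbol\ell))=\mathbf b_n-\mathbf c_n$, and (5.5) gives (2.3). Under (B7),

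$$\|\mathbf c_n\|\le\tfrac12|\bar{\mathbf T}|_2\,|\boldsymbol\ell|_4^2=O(p^{5/2}\vartheta_n^{-3/2}),$$

which gives (2.4). $\square$

PROOF (of Theorem 2.2). Each summand in (5.4) is now $O(p^{1/2}\epsilon)$. The bound in (5.5) becomes $O(p\epsilon^3)=O(p^{5/2}\vartheta_n^{-3/2})$, and $\mathbf c_n$ obeys the same bound. $\square$

**Remark 5.1.** The proof of Theorem 2.1(ii) uses less than was assumed. It needs (B1) only with $\nu=8$, and uses $\eta_n$ only to bound $|\mathbf T|_8$. It never uses independence, so the theorem also holds for dependent observations satisfying the same conditions.
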